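# Split Cuts for Completely Positive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the Doubly Nonnegative (DNN) relaxation of the Completely Positive (CP) cone improves under rounds of split cuts. These cuts are derived from a disjunction $m^Tx\ge 0$ or $m^Tx\le 0$, and a round adds all of them. Up to limits and nonnegative substitutions, they are the cuts generated by the completion step that Dong and Anstreicher used for matrices with zero entries. We show that one round gives the CP cone for $5\times5$ matrices, and that no finite number of rounds does so for order $n\ge6$. The error decreases geometrically for every $n$, and for $n\ge7$ it decreases no faster. For any quadratic program over a polytope in $d$ variables, $O(d^5\log(d/\epsilon))$ rounds reduce the gap to $\epsilon$ times the range of the objective, whatever the number of constraints. For large $d$ and small $\epsilon$, $\Omega(d^2\log(1/\epsilon))$ rounds can be necessary.

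## 1 Introduction

Let $\mathcal D_n$ be the cone of symmetric $n\times n$ matrices that are positive semidefinite (PSD) and entrywise nonnegative. Let $\mathcal C_n$ be the convex cone generated by the matrices $xx^T$ with $x\ge0$. These are the DNN and CP cones, and the dual $\mathcal C_n^*$ is the copositive cone. Nonconvex quadratic programs can be written as linear problems over $\mathcal C_n$ [Bur09]. Since $\mathcal D_n=\mathcal C_n$ only for $n\le4$, one would like to close the gap between the two cones by adding cuts.

Dong and Anstreicher [DA10], extending [BAD09], separate every $X\in\mathcal D_5\setminus\mathcal C_5$ that has a zero entry, as well as certain larger matrices with many zeros. They assemble a cut from blocks in $\mathcal D^*$ and fill in the missing entries by copositive completion [HJR05]. This leaves open what replaces the construction when $X$ has no zeros, and how close to $\mathcal C_n$ one gets by repeating it. We address both questions.

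In Section 2 we show that completion is a disjunctive argument that needs no zeros. Repeating it gives cones $\mathcal D_n=\mathcal T_n^0\supset\mathcal T_n^1\supset\cdots\supset\mathcal C_n$. In Section 3 we prove that $\mathcal T_5^1=\mathcal C_5$, and in Section 4 that $\mathcal T_n^k\ne\mathcal C_n$ for all $k$ when $n\ge6$. Section 5 contains the main quantitative result: the number of rounds needed for a quadratic program over a convex body is polynomial in the dimension and linear in $\log(1/\epsilon)$. We also give lower bounds in both parameters. Section 6 applies these results to the CP cone and the stable set problem. Throughout we count rounds, as in the theory of Chvátal rank, and make no claim about running time.

A complete separation algorithm for $\mathcal C_5$, based on a different idea, was given by Burer and Dong [BD13]. It is also known that every $5\times5$ copositive matrix can be scaled into the first level of Parrilo's hierarchy [DDGH13]. Disjunctive cuts go back to Balas [Bal79], and Saxena, Bonami and Lee [SBL10] applied them to quadratic problems, splitting along eigenvectors as we do in Section 5. In mixed integer linear programming, iterated split closures need not terminate [CKS90] but do converge [DPW12]. Our results are continuous counterparts of these facts, with rates.

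The successive relaxations of Kojima and Tunçel [KT00] also converge. However, the iteration bounds for them in [KT01] grow like a power of $1/\epsilon$, as do the bounds for copositive hierarchies in [BdK02]. Subdivision methods [BD09, ADHS26] differ from cutting in that each piece keeps all of its branching inequalities. A round of cuts passes on only inequalities that are valid everywhere.

**Notation.** We write $e$ for the vector of ones, $E=ee^T$, $A\bullet B=\operatorname{tr}(AB)$, and $a\odot b=(ab^T+ba^T)/2$. The matrix $V[i]$ is obtained from $V$ by deleting row and column $i$. An *aggregate* of $V$ is a matrix $P^TVP$ with $P\ge0$, not necessarily square. The Euclidean unit ball is $B$, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Split cuts and copositive completion

If $x\ge0$ and $X=xx^T$, then $Xm=(m^Tx)x$ is either nonnegative or nonpositive. For a closed convex cone $\mathcal K$ with $\mathcal C_n\subset\mathcal K\subset\mathcal D_n$, we therefore define
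$$\mathcal K(m)=\{X^++X^-:\ X^\pm\in\mathcal K,\ X^+m\ge0,\ X^-m\le0\}.$$
This is a convex cone between $\mathcal C_n$ and $\mathcal K$. It is closed because PSD summands are bounded by their sum. Set
$$\mathcal T_n^0=\mathcal D_n,\qquad \mathcal T_n^{k+1}=\bigcap_{m\in\Re^n}\mathcal T_n^k(m).$$

We call $V$ a *split cut* for $\mathcal K$ if there are a vector $m$ and vectors $a,b\ge0$ such that
$$V_1=V-a\odot m\in\mathcal K^*,\qquad V_2=V+b\odot m\in\mathcal K^*.\tag{1}$$
Clearly (1) implies $V\in\mathcal K(m)^*$. Conversely, let $V\in\mathcal K(m)^*$. If $m\ge0$ or $m\le0$, then $\mathcal K(m)=\mathcal K$ and (1) holds with $a=b=0$. Otherwise each of $Xm>0$ and $Xm<0$ has a solution in $\mathcal C_n$, and $a,b$ exist as Lagrange multipliers. Thus $(\mathcal T_n^{k+1})^*$ is the closed convex cone generated by the split cuts for $\mathcal T_n^k$.

**Lemma 1.** *If $P\ge0$ is $p\times n$ and $X\in\mathcal T_n^k$, then $PXP^T\in\mathcal T_p^k$. Consequently $P^TVP\in(\mathcal T_n^k)^*$ whenever $V\in(\mathcal T_p^k)^*$.*

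*Proof.* The case $k=0$ is clear. For the inductive step, given $m\in\Re^p$, decompose $X=X^++X^-$ using the vector $P^Tm$. Then $\pm PX^\pm P^Tm\ge0$. $\square$

Say that $V$ is a *completion* of $V[i]$ and $V[j]$ if $i\neq j$ and $v_{ij}=\sqrt{v_{ii}v_{jj}}$. This is the operation of [HJR05], applied to one entry.

**Theorem 1.** *(a) A completion of two matrices in $(\mathcal T_{n-1}^k)^*$ belongs to $(\mathcal T_n^{k+1})^*$.*

*(b) Let $V_1=V-a\odot m$ and $V_2=V+b\odot m$, with $a,b\ge0$. For every $\epsilon>0$, the matrix $V+\epsilon mm^T$ is an aggregate of a completion of $(V_1\oplus0)+S_1$ and $(V_2\oplus0)+S_2$, for some PSD matrices $S_1,S_2$ of order $n+1$.*

*Proof.* (a) By closedness and diagonal scaling we may assume that $v_{ii}=v_{jj}=v_{ij}=1$. Let $f(x)=x^TVx$, $w=e_i-e_j$ and $m=2Vw$. Since $w^TVw=0$,
$$f(x-x_iw)=f(x)-x_i\,m^Tx,\qquad f(x+x_jw)=f(x)+x_j\,m^Tx.$$
The left sides are the forms of aggregates of $V[i]$ and $V[j]$. By Lemma 1, (1) holds with $a=e_i$ and $b=e_j$.

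(b) Let $c=a+b$, and define
$$F(x,s,t)=x^TV_1x+t\,m^Tx+\epsilon(m^Tx)^2+\frac{(s+t-c^Tx)^2}{4\epsilon}.$$
The $(s,s)$, $(s,t)$ and $(t,t)$ entries of its matrix are equal, so that matrix is a completion. The form $F(x,s,0)$ is $x^TV_1x$ plus squares, and
$$F(x,0,t)=x^TV_2x+\epsilon\Big(m^Tx+\frac{t-c^Tx}{2\epsilon}\Big)^2.$$
Finally, $F(x,b^Tx,a^Tx)=x^TVx+\epsilon(m^Tx)^2$. $\square$

Up to the addition of a nonnegative matrix, the cuts of [DA10, Theorems 7–9] have $v_{ij}=\sqrt{v_{ii}v_{jj}}$ on a set of pairs, and every principal submatrix avoiding those pairs is in $\mathcal D^*$. By repeated use of part (a), each of these cuts is obtained in finitely many rounds.

## 3 Separation for $n=5$

For $\phi\in\Re^5$, let $T(\phi)$ be the symmetric matrix with unit diagonal and
$$t_{i,i+1}=-\cos\phi_i,\qquad t_{i,i+2}=\cos(\phi_i+\phi_{i+1}),$$
where indices are taken modulo 5. The Horn matrix is $T(0)$.

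**Proposition 1.** [Hil12] *Up to permutation and positive diagonal scaling, every extreme ray of $\mathcal C_5^*$ outside $\mathcal D_5^*$ is generated by $T(\phi)$, where either $\phi=0$, or $\phi>0$ and $e^T\phi<\pi$.*

The classical proof that the Horn matrix is copositive uses two identities, one for each sign of $x_4-x_5$; see the proof of [DA10, Theorem 3]. The same argument works for the whole family.

**Theorem 2.** *Every $X\in\mathcal D_5\setminus\mathcal C_5$ violates a split cut for $\mathcal D_5$ in which $m$ has two nonzero components. In particular, $\mathcal T_5^1=\mathcal C_5$.*

*Proof.* Some extreme ray $V$ of $\mathcal C_5^*$ has $V\bullet X<0$, and then $V\notin\mathcal D_5^*$. Permutation and scaling preserve the stated form of cut, so it suffices to treat $f(x)=x^TT(\phi)x$.

Put $s=e^T\phi/2<\pi/2$, and define the positive numbers
$$c=\cos s,\qquad c_i=\cos(s-\phi_i),\qquad c_{ij}=\cos(s-\phi_i-\phi_j)\quad(i\ne j).$$
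With $\zeta_j=-\exp(\sqrt{-1}\,\phi_j)$, consider the PSD forms
$$\begin{aligned}
g_1&=|x_4+\zeta_4x_5+\zeta_4\zeta_5x_1+\zeta_4\zeta_5\zeta_1x_2+\zeta_4\zeta_5\zeta_1\zeta_2x_3|^2,\\
g_2&=|x_1+\zeta_1x_2+\zeta_1\zeta_2x_3+\zeta_1\zeta_2\zeta_3x_4+\zeta_1\zeta_2\zeta_3\zeta_4x_5|^2.
\end{aligned}$$
Each agrees with $f$ except in three coefficients. Using $\cos\alpha+\cos(2s-\alpha)=2c\cos(s-\alpha)$, we obtain
$$\begin{aligned}
f&=g_1+4c\,[\,c_{23}x_2x_4+x_3(c_{34}x_5-c_3x_4)\,]\\
&=g_2+4c\,[\,c_{15}x_2x_5+x_1(c_{45}x_4-c_5x_5)\,].
\end{aligned}$$
Let $m^Tx=c_{34}x_5-c_3x_4$. Then
$$c_{45}x_4-c_5x_5=-\frac{c_{45}}{c_3}\,m^Tx+\frac{c_{34}c_{45}-c_3c_5}{c_3}\,x_5,$$
and the product formula for cosines gives
$$c_{34}c_{45}-c_3c_5=\sin(\phi_1+\phi_2)\sin\phi_4\ge0.$$
Hence (1) holds for $\mathcal K=\mathcal D_5$, with $a=4c\,e_3$ and $b=4c\,(c_{45}/c_3)\,e_1$. $\square$

No fixed finite list of vectors $m$ suffices in Theorem 2, because $\mathcal C_5$ is not a projection of a spectrahedron [BKT22].

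## 4 Separation for $n\ge6$

In this section indices are taken modulo 6. Let $V$ be the circulant matrix with first row
$$\big(1,\ -1/\sqrt2,\ 0,\ 1/\sqrt2,\ 0,\ -1/\sqrt2\big).\tag{2}$$
Matrices of this type are studied in [Hil17]; we verify the properties that we need. Define
$$u_l=e_{l-1}+\sqrt2e_l+e_{l+1},\qquad w_l=u_l+u_{l+1},\qquad X_0=\sum_{l=1}^6(u_lu_l^T+w_lw_l^T).$$
Multiplication gives $Vu_l=e_{l+3}$, so the $u_l$ form a basis and $X_0$ is positive definite. The vector $Vw_l$ vanishes on the support $S_l=\{l-1,l,l+1,l+2\}$ of $w_l$, and $V\bullet X_0=0$.

**Lemma 2.** *We have $V\in\mathcal C_6^*\setminus\mathcal D_6^*$. If $V\bullet H>0$, then $X_0+\epsilon H\in\mathcal C_6$ for all sufficiently small $\epsilon>0$.*

*Proof.* Let $x\ge0$. Subtracting $tu_l$ from $x$ changes $x^TVx$ by $-2tx_{l+3}$. To prove copositivity we may therefore assume that the support of $x$ contains no three consecutive indices. The negative terms of $x^TVx$ then involve disjoint pairs, and $x_i^2+x_j^2-\sqrt2x_ix_j\ge0$.

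If $V=S+N$ with $S$ PSD and $N\ge0$, then $S\bullet X_0=0$, so $S=0$. This is impossible because $V$ has negative entries.

Now let $W\in\mathcal C_6^*$ satisfy $W\bullet X_0=0$. Whenever $y\ge0$ and $y^TWy=0$, the vector $Wy$ is nonnegative and vanishes on the support of $y$. Applying this to all the $u_l$ and $w_l$ shows that $Wu_l$ vanishes on $S_{l-1}\cup S_l$. Thus $Wu_l=\alpha_le_{l+3}$ with $\alpha_l\ge0$. Symmetry of $W$, tested on the pairs $u_l,u_{l+2}$ and $u_l,u_{l+3}$, gives $\alpha_l=\alpha_{l+2}=\alpha_{l+3}$. Hence $W$ is a nonnegative multiple of $V$.

The convex cone of feasible directions for $\mathcal C_6$ at $X_0$ therefore has closure $\{H:V\bullet H\ge0\}$, and so contains the interior of this halfspace. $\square$

**Theorem 3.** *The copositive matrix (2) belongs to none of the cones $(\mathcal T_6^k)^*$. Consequently $\mathcal T_n^k\ne\mathcal C_n$ for all $n\ge6$ and $k\ge0$.*

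*Proof.* Lemma 2 covers $k=0$. Let $\mathcal K=\mathcal T_6^k$, and suppose that $Z\in\mathcal K$ has $V\bullet Z<0$.

Fix $m\ne0$, and let $m^l$ be $m$ with its components outside $S_l$ set to zero. Call $S_l$ *positive* if $m^l\ne0$ and $m^Tw_l\ge0$, and *negative* if $m^l\ne0$ and $m^Tw_l\le0$. We claim that the positive sets or the negative sets cover all six indices. Otherwise some $i$ lies in no positive set and some $j$ lies in no negative set. Then $m$ vanishes on every $S_l$ containing both $i$ and $j$. These sets cover at least five indices, so $m$ is a multiple of some $e_p$. But then the sets containing $p$ all have the same sign, and they cover all six indices. This proves the claim.

Replacing $m$ by $-m$ if necessary, assume that the positive sets cover. For small $\rho>0$, put $y_l=w_l+\rho m^l\ge0$ and
$$X_m=\sum_{S_l\text{ positive}}y_ly_l^T+\rho^{3/2}Z\in\mathcal K.$$
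For each term, $m^Ty_l\ge\rho\|m^l\|^2$ and $y_l^TVy_l=O(\rho^2)$. For small $\rho$ it follows that $X_mm>0$ and $V\bullet X_m<0$.

The condition $X_mm'>0$ is open in $m'$. By compactness of the unit sphere, there are $X_1,\dots,X_p\in\mathcal K$, scaled so that $V\bullet X_s=-2$, such that every $m\ne0$ has $X_sm>0$ or $X_sm<0$ for some $s$.

Choose $H$ with $V\bullet H=-1$, and put $X=X_0+\epsilon H$. For small $\epsilon>0$, Lemma 2 gives $X-\epsilon X_s\in\mathcal C_6$ for all $s$. Each convex cone $\mathcal K(m)$ contains $\mathcal C_6$ and some $X_s$, so it contains $X$. Thus $X\in\mathcal T_6^{k+1}$ and $V\bullet X=-\epsilon<0$.

For $n>6$, add zero rows and columns and use Lemma 1. $\square$

## 5 Rate of convergence

Let $Q\subset\Re^d$, $d\ge1$, be compact and convex with nonempty interior. Put $r=d+1$, and let $\mathcal Q\subset\Re^r$ be the cone generated by $\{1\}\times Q$. We number coordinates from zero and identify $a\in\Re^r$ with the affine function $a(x)=a^T(1,x)$. Define
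$$\mathcal R^0(Q)=\{Y\succeq0:\ a^TYb\ge0\text{ for all }a,b\in\mathcal Q^*\}.$$
Let $\mathcal R^{k+1}(Q)$ consist of those $Y$ that have, for every $b\in\Re^r$, a decomposition
$$Y=Y^++Y^-,\qquad Y^\pm\in\mathcal R^k(Q),\qquad \pm Y^\pm b\in\mathcal Q.\tag{3}$$
These are convex cones containing $zz^T$ for all $z\in\mathcal Q$. They increase with $Q$ and are invariant under linear automorphisms of $\mathcal Q$.

If $Q$ is a polytope, write $\mathcal Q=\{z:Az\ge0\}$, where $A$ is $n\times r$ of rank $r$. Then $\mathcal R^0(Q)$ is the usual relaxation by PSD and Reformulation-Linearization Technique (RLT) constraints. Moreover,
$$Y\in\mathcal R^k(Q)\iff AYA^T\in\mathcal T_n^k.\tag{4}$$
This follows by induction, since PSD summands of $AYA^T$ have the form $AY^\pm A^T$ and every $b$ has the form $A^Tm$.

For a quadratic function $q(x)=(1,x)^TC(1,x)$, set
$$z^*=\min_Qq,\qquad \Delta=\max_Qq-z^*,\qquad z_k=\inf\{C\bullet Y:\ Y\in\mathcal R^k(Q),\ y_{00}=1\}.$$

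**Theorem 4.** *Let $0<\epsilon\le1$. If $k\ge96\,r^5\ln(10r/\epsilon)$, then $0\le z^*-z_k\le\epsilon\Delta$.*

A convex body is *isotropic* if its uniform distribution has mean zero and covariance $I$. We use the following standard fact.

**Proposition 2.** [KLS95, Theorem 4.1] *An isotropic convex body $\Omega\subset\Re^d$ satisfies $B\subset\Omega\subset(d+1)B$.*

Let $c$ be the centroid of $Q$ and let $0<\eta\le1$. Put $Q_\eta=c+(1+\eta)(Q-c)$, with cone $\mathcal Q_\eta$. For $a\in\operatorname{int}\mathcal Q_\eta^*$ and $Y\in\mathcal R^0(Q)$, define
$$\psi(a)=\operatorname{vol}\{z\in\mathcal Q_\eta:a^Tz\le1\}^{2/r},\qquad \Phi(Y)=\inf_a\ (a^TYa)\,\psi(a).$$
The potential $\Phi$ is comparable to $y_{00}$:
$$\Big(\frac{\eta}{3r}\Big)^2y_{00}\le\frac{\Phi(Y)}{\psi(e_0)}\le y_{00}.\tag{5}$$
For the upper bound take $a=e_0$. For the lower bound, scale $a$ so that its maximum on $Q_\eta$ is one. Then $\psi(a)\ge\psi(e_0)$, and Proposition 2 gives $a(c)\ge1/(r+1)$. Each $x\in Q$ equals $(x'+\eta c)/(1+\eta)$ for some $x'\in Q_\eta$, so $a\ge\theta:=\eta/(3r)$ on $Q$. The constraint for the product $(a-\theta)(a+\theta)$ now gives $a^TYa\ge\theta^2y_{00}$.

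The product $(1-b)(1+b)$ similarly shows that
$$b^TYb\le y_{00}\quad\text{whenever }|b|\le1\text{ on }Q.\tag{6}$$
In particular $y_{00}>0$ unless $Y=0$. Since $\psi$ tends to infinity at the boundary of $\mathcal Q_\eta^*$, the infimum defining $\Phi(Y)$ is attained.

**Lemma 3.** *Let $Y\in\mathcal R^0(Q)$. Either $Y$ is a sum of matrices $zz^T$ with $z\in\mathcal Q_\eta$, or there is a vector $b$ such that every decomposition (3) satisfies*
$$\Phi(Y^+)+\Phi(Y^-)\le\exp\Big(-\frac1{24r^5}\Big)\,\Phi(Y).$$

*Proof.* Assume $Y\ne0$. Let $a$ attain $\Phi(Y)$, scaled so that $a^TYa=1$. Let $z$ be uniformly distributed on the section $\{z\in\mathcal Q_\eta:a^Tz=1\}$. Integration along rays gives
$$\frac{\psi(a+v)}{\psi(a)}=\big(\mathbb E\,(1+v^Tz)^{-r}\big)^{2/r}.\tag{7}$$
The optimality condition for $a$ is therefore $Ya=\mathbb Ez$. Choose linear coordinates in which $a=(1,0)$ and the section is $\{1\}\times\Omega$, with $\Omega$ isotropic. In these coordinates $Y=1\oplus\Sigma$ for some $\Sigma\succeq0$.

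Let $(\lambda_i,g_i)$ be orthonormal eigenpairs of $\Sigma$. If $\operatorname{tr}\Sigma\le1$, put mass $\lambda_i/2$ at each of $\pm g_i$ and the remaining mass at the origin. These points lie in $\Omega$ by Proposition 2, so the first alternative holds.

Otherwise some eigenpair $(\lambda,g)$ has $\lambda>1/r$. Take $b=(0,g)$, consider a decomposition (3), and put $\tau=a^TY^+b=-a^TY^-b$. The last $d$ coordinates of $Y^+b$ and of $Y^-b$ each have norm at most $r\tau$, and they add up to $\lambda g$. Hence $\tau\ge\lambda/(2r)$. With $t=1/(12r^3)$,
$$(a-tb)^TY^+(a-tb)+(a+tb)^TY^-(a+tb)=1-4t\tau+t^2\lambda\le1-\frac{t\lambda}{r}\le1-\frac{t}{r^2}.$$

Taylor's theorem gives $(1+u)^{-r}\le1-ru+3r^2u^2$ for $|u|\le1/(2r)$. The variable $b^Tz$ has mean zero, variance one and absolute value at most $r$. So $a\pm tb\in\operatorname{int}\mathcal Q_\eta^*$, and (7) gives
$$\psi(a\pm tb)\le(1+3r^2t^2)^{2/r}\psi(a)\le\exp(6rt^2)\,\psi(a).$$
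Use $a\mp tb$ in the definition of $\Phi(Y^\pm)$. Since $6rt^2-t/r^2=-1/(24r^5)$, the second alternative follows. $\square$

*Proof of Theorem 4.* We may assume $z^*=0$. Let $Y\in\mathcal R^k(Q)$ with $y_{00}=1$. Applying Lemma 3 recursively to depth $k$ gives
$$Y=G+\sum_\alpha Y_\alpha,\qquad \sum_\alpha\Phi(Y_\alpha)\le e^{-k/(24r^5)}\Phi(Y),$$
where $G$ is a sum of matrices $zz^T$ with $z\in\mathcal Q_\eta$, and $Y_\alpha\in\mathcal R^0(Q)$. By (5), the remainder $R=\sum_\alpha Y_\alpha$ has
$$R_{00}\le9r^2\eta^{-2}e^{-k/(24r^5)}.$$

To bound $C\bullet G$, fix $x\in Q$ and interpolate $q(c+s(x-c))$ at $s=0,\frac12,1$. At $s=1+\eta$ the only negative interpolation weight is $-4\eta(1+\eta)$. Thus $q\ge-8\eta\Delta$ on $Q_\eta$. Since $G_{00}\le1$, we get $C\bullet G\ge-8\eta\Delta$.

To bound $C\bullet R$, take a simplex of maximum volume in $Q$. Its barycentric coordinates $b_1,\dots,b_r$ satisfy $|b_i|\le1$ on $Q$. Write $q=\sum_{i,j}\gamma_{ij}b_ib_j$ with $\gamma_{ij}=\gamma_{ji}$. Evaluating at vertices and edge midpoints shows that $|\gamma_{ij}|\le2\Delta$. By (6) and the Cauchy–Schwarz inequality, $C\bullet R\ge-2r^2\Delta R_{00}$.

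Finally take $\eta=\epsilon/16$. The hypothesis gives $e^{-k/(24r^5)}\le(\epsilon/10r)^4$, and so
$$-C\bullet Y\le\Big(\frac\epsilon2+\frac{18\cdot256}{10^4}\,\epsilon^2\Big)\Delta\le\epsilon\Delta.\qquad\square$$

We next show that the factor $\log(1/\epsilon)$ must be multiplied by a power of the dimension.

**Theorem 5.** *For every $d\ge30$ and $k\ge0$ there is a polytope $Q\subset\Re^d$ such that, for $q(x)=-\|x\|^2$,*
$$z^*-z_k\ge\frac{\Delta}{4d^2}\,e^{-1000k/d^2}.$$

*Proof.* We first work with the ball $B$. Let $J=1\oplus(-I)$. For $Y\succ0$, diagonalizing $Y^{1/2}JY^{1/2}$ produces a matrix $L$ with $L^TJL=J$ and $LYL^T=\varphi\oplus\Sigma$, where $\Sigma$ is diagonal. One of $\pm L$ is an automorphism of the cone over $B$, so this normal form preserves membership in $\mathcal R^k(B)$. Define $\delta=\operatorname{tr}\Sigma-\varphi$ and $h=\operatorname{tr}\Sigma^{-1}$. In terms of $Y$,
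$$\varphi=\min\{a^TYa:a^TJa=1\},\qquad \delta=-J\bullet Y,\qquad h=\varphi^{-1}-J\bullet Y^{-1}.\tag{8}$$
We prove by induction on $k$ that, for $Y\succ0$,
$$0<\delta h\le e^{-1000k/d^2}\quad\Longrightarrow\quad Y\in\mathcal R^k(B).\tag{9}$$
Assume that $Y$ is in normal form, and let $s_1,\dots,s_d$ be the diagonal entries of $\Sigma$. For $k=0$ we have $\delta\le\min_is_i$, so $\|\Sigma\|\le\varphi$. This implies $Y\in\mathcal R^0(B)$.

Let $k\ge1$. We first arrange that $\|\Sigma\|\le\operatorname{tr}\Sigma/20$. If this fails, choose $M>0$ with $\sum_i\min(s_i,M)=20M$. For each $s_i>M$, subtract $(s_i-M)(e_0e_0^T+e_ie_i^T)$ from $Y$. The subtracted matrices are nonnegative combinations of $(e_0\pm e_i)(e_0\pm e_i)^T$, so it suffices to treat what remains.

This operation preserves $\delta$ and changes at most 20 of the $s_i$. The new values $\Sigma'$ and $h'$ satisfy
$$h'-h\le\frac{20}{M}=\frac{400}{\operatorname{tr}\Sigma'}\le\frac{400h'}{d^2},$$
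so $h'\le he^{800/d^2}$. Dropping the primes, we still have $\delta h\le1$. Hence $\delta\le\operatorname{tr}\Sigma/d$ and $\varphi\ge0.9\operatorname{tr}\Sigma$. After scaling so that $\varphi=1$, we have
$$\|\Sigma\|\le1/18,\qquad h\ge0.9\,d^2.$$

Now let $b=(b_0,g)$. If $|b_0|\ge\|\Sigma g\|$, then $Yb$ or $-Yb$ lies in the cone over $B$. Since $Y\in\mathcal R^{k-1}(B)$ by induction, the decomposition with one summand zero works.

Otherwise scale $b$ so that $\|\Sigma g\|=1>|b_0|$, and set
$$w=3\Sigma^2g,\qquad 2Y^\pm=\begin{pmatrix}1&\pm w^T\\ \pm w&\Sigma\end{pmatrix}.$$
Then $\pm2Y^\pm b=(3\pm b_0,\ b_0w\pm\Sigma g)$. This lies in the cone over $B$ because $\|w\|\le1/6$. Also $\kappa:=w^T\Sigma^{-1}w\le1/2$, so $2Y^\pm\succeq(1-\sqrt\kappa)Y\succeq Y/4$. Block inversion and $\|\Sigma^{-1}w\|=3$ give
$$-J\bullet(2Y^\pm)^{-1}=h+\frac{8}{1-\kappa}\le h+16.$$
By (8), the matrices $2Y^\pm$ have the same $\delta$ as $Y$, and their value of $h$ is at most $h+20\le he^{23/d^2}$. In total, $\delta h$ has grown by a factor less than $e^{1000/d^2}$. Thus $Y^\pm\in\mathcal R^{k-1}(B)$, which proves (9).

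Take $\delta=d^{-2}e^{-1000k/d^2}$. By (9), the matrix $1\oplus\frac{1+\delta}{d}I$ lies in $\mathcal R^k(B)$. Choose a polytope $Q$ with $B\subset Q\subset\sqrt{1+\delta/2}\,B$. Then $z_k\le-1-\delta$, $z^*\ge-1-\delta/2$ and $\Delta\le2$. $\square$

The polytope in Theorem 5 depends on $k$. A geometric lower bound also holds for a fixed problem in two variables, even with larger disjunctions. Define a *$t$-term round* as follows. For every covering of $Q$ by $t$ closed convex subsets $Q_j$, require that $Y=\sum_jY^j$, where each $Y^j$ lies in the previous relaxation and $a^TY^jb\ge0$ for all affine $a,b$ that are nonnegative on $Q_j$.

**Theorem 6.** *Let $Q$ be the regular $n$-gon inscribed in the unit circle, and let $q(x)=-\|x\|^2$. If $n\ge7$, there are $\beta,\gamma>0$, depending only on $n$, such that $z^*-z_k\ge2\beta\gamma^k/n$ for all $k$. The same holds for $t$-term rounds if also $n\ge4t+1$.*

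*Proof.* Let $p_1,\dots,p_n\in\Re^3$ be the vertices of $\{1\}\times Q$, and put
$$Y(\delta)=\sum_jp_jp_j^T+\delta\,(0\oplus I).$$
A nonzero affine function vanishes at no more than two vertices. By compactness, there is therefore a $\beta>0$ with the following two properties.

(i) If $S$ indexes at least five vertices and $a,b$ are nonnegative at them, then $\sum_{j\in S}(a^Tp_j)(b^Tp_j)\ge\beta\|a\|\|b\|$.

(ii) For every $b$, after possibly changing its sign, the same inequality holds for $S=\{j:b^Tp_j\ge0\}$ and all $a\in\mathcal Q^*$.

For (ii), note that a nonzero $b$ has the same strict sign at three or more vertices. Hence the function $\max_\pm\min_a\sum_j(a^Tp_j)\max(\pm b^Tp_j,0)$, with the minimum over unit vectors $a\in\mathcal Q^*$, is continuous and positive on the unit sphere.

By (i), $Y(\beta)\in\mathcal R^0(Q)$. Choose $\gamma\in(0,1)$ with $\gamma(n+\beta)\le(1-\gamma)\beta$. Suppose that $Y(\delta)$ lies in the current relaxation, where $0<\delta\le\beta$. Given a split, choose $S$ by (ii). Given a $t$-term covering, let $S$ index the vertices in a part that contains at least five of them. In either case write
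$$Y(\gamma\delta)=\Big[\gamma Y(\delta)+(1-\gamma)\sum_{j\in S}p_jp_j^T\Big]+(1-\gamma)\sum_{j\notin S}p_jp_j^T.$$
Since $\|Y(\delta)\|\le n+\beta$, the bracket satisfies the constraints of the chosen part. Assign each remaining vertex to a part containing it. Thus $Y(\gamma\delta)$ survives the next round.

After $k$ rounds the matrix $Y(\beta\gamma^k)/n$ is feasible. Its objective value is $-1-2\beta\gamma^k/n$, while $z^*=-1$. $\square$

## 6 Applications

By (4) and Theorem 2, one round solves every quadratic program over a polytope with at most five facets. For the CP cone itself, let $\delta_n(k)$ be the largest Frobenius distance to $\mathcal C_n$ from a matrix $X\in\mathcal T_n^k$ with $E\bullet X=1$.

**Corollary 1.** *For $n\ge2$, we have $\delta_n(k)\le10n\,e^{-k/(96n^5)}$. There is an absolute constant $c>0$ such that $\delta_n(k)\ge c^{k+1}$ for all $n\ge7$ and $k\ge0$.*

*Proof.* The distance from $X$ to $\mathcal C_n$ is the maximum of $-V\bullet X$ over copositive $V$ with Frobenius norm at most one. Such a form takes values in $[0,1]$ on the standard simplex. Theorem 4 and (4), with $r=n$, give the upper bound when it is at most one. Otherwise the bound is trivial.

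For the lower bound it suffices to take $n=7$, since we can add zero rows and columns. Let $X=AY(\beta\gamma^k)A^T\in\mathcal T_7^k$ come from the proof of Theorem 6. The number $E\bullet X$ stays between two positive constants. Suppose that $X$ is within distance $\tau\le1$ of $\sum_ix_ix_i^T$, where $x_i\ge0$.

Let $\Pi$ project onto the orthogonal complement of the range of $A$. Then $\sum_i\|\Pi x_i\|^2=O(\tau)$. By Hoffman's error bound [Hof52], each $x_i$ is within $O(\|\Pi x_i\|)$ of some $Az_i$ with $z_i\in\mathcal Q$. By Cauchy–Schwarz, $Y(\beta\gamma^k)$ is within $O(\sqrt\tau)$ of $\sum_iz_iz_i^T$.

With $J=1\oplus(-I)$, we have $z_i^TJz_i\ge0$ and $J\bullet Y(\beta\gamma^k)=-2\beta\gamma^k$. Hence $\tau=\Omega(\gamma^{2k})$. $\square$

We can now say how far the completion construction reaches. Let $(\mathcal G_n)$ be the smallest family that contains the cones $\mathcal D_n^*$ and is closed under sums, aggregates and completions.

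**Corollary 2.** *Every strictly copositive $n\times n$ matrix belongs to $\mathcal G_n$. The copositive matrix (2) does not belong to $\mathcal G_6$.*

*Proof.* Lemma 1 and Theorem 1(a) give $\mathcal G_n\subset\bigcup_k(\mathcal T_n^k)^*$, so the second statement follows from Theorem 3.

For the first, note that $\mathcal G_n$ is a convex cone with $I$ in its interior. Suppose that $V_1,V_2$ in (1) lie in its closure. Then $V_i+\epsilon I\in\mathcal G_n$ for every $\epsilon>0$, and Theorem 1(b) gives $V+\epsilon I+\epsilon mm^T\in\mathcal G_n$. By induction the closure of $\mathcal G_n$ contains every $(\mathcal T_n^k)^*$. By Corollary 1 this closure is $\mathcal C_n^*$, so $\mathcal G_n$ contains the interior of $\mathcal C_n^*$. $\square$

For the stable set problem, convergence is finite.

**Corollary 3.** *Let $A$ be the adjacency matrix of a graph with $n\ge4$ vertices and stability number $\alpha$. Then*
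$$\alpha^{-1}=\min\{(I+A)\bullet X:\ E\bullet X=1,\ X\in\mathcal T_n^{n-4}\}.$$

*Proof.* The formula holds with $\mathcal C_n$ in place of $\mathcal T_n^{n-4}$ [dKP02], so $V=\alpha(I+A)-E$ is copositive. A principal submatrix of $V$ is in $\mathcal D^*$ if it has order four, and it is PSD if its index set is stable. Any other principal submatrix contains an edge $ij$, where $v_{ii}=v_{jj}=v_{ij}$, so it is a completion. Induction using Theorem 1(a) gives $V\in(\mathcal T_n^{n-4})^*$. $\square$

## 7 Conclusion

Copositive completion, read as a disjunction, gives a cutting procedure that does not depend on zero entries. It reaches the CP cone in finitely many rounds exactly when $n\le5$. On every quadratic program over a convex body it converges geometrically, at a rate bounded in terms of the dimension alone. We have not determined whether convergence for $n=6$ is faster than geometric. The best power of $d$ in Theorem 4 lies between 2 and 5, and is also open.
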